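# Universality of Optimization-Inspired Deep Neural Networks: A Shear Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu, Xiao, Fang, and Lin turn first-order optimization algorithms into width-bounded networks with general skip connections, called OptDNNs. Their main theorem states that these networks are universal in $L^p$. Its proof imports the universality of neural ODEs and then analyzes a variable-coefficient multi-step discretization. We give a short proof that uses neither ingredient. A neuron with orthogonal input and output weights does not alter its own argument, so later layers can recompute it and cancel the effect of the skip connections exactly. Three groups of such neurons and a rescaling in the output layer then approximate any continuous target. Beyond calculus, the proof needs only the Weierstrass and Tietze theorems. It covers explicit and implicit layers, uses one neuron per module, allows every continuous non-polynomial activation, and removes the root condition on the algorithm.

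**Index Terms**—Universal approximation, first-order optimization method, skip connection, shear, width-bounded.

## 1 Introduction

A network architecture is universal if it can approximate every continuous target to any accuracy. For shallow networks of unlimited width, this property has a proof of a few lines [2], [3]. Bounded width is harder, because the state has no spare coordinates in which to store partial results. General skip connections add a second difficulty: a change made in one layer keeps acting on later layers.

Wu et al. [1] address both difficulties for OptDNNs, which are obtained from a first-order algorithm by putting a small learnable module in place of each gradient. Their Theorem 1 asserts $L^p$-universality at width equal to the input dimension. The proof starts from the universality of neural ordinary differential equations (NODEs) [4], transfers it between activation functions, and then studies the consistency, stability, and convergence of a linear multi-step method (LMM). Since the theorem concerns a finite recursion, one may ask:

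*Can the universality of OptDNNs be read off directly from their layer equations?*

We show that it can. The building block is the *shear* $x\mapsto x+v\sigma(w^Tx+b)$ with $w^Tv=0$. Motion along $v$ does not change $w^Tx$, so realizing a shear inside an OptDNN is a scalar linear problem, which we solve exactly. Shears preserve volume and therefore cannot shrink grid cells as the flows in [4], [5] do. Instead, we move the cells far apart and let the output layer shrink them all at once.

This paper makes three contributions.

(1) We give a self-contained proof of [1, Theorem 1] with no differential equation, discretization error, or stability estimate.

(2) We weaken its hypotheses. The root condition is dropped, each module needs one neuron rather than three, and the activation need only be continuous and non-polynomial. Affine activations are formally admitted in [1], but the theorem is false for them. They are the only case we exclude.

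(3) For ReLU, Lipschitz targets, and modules with bounded delay, the same construction has depth $\mathcal O(\varepsilon^{-d})$.

Section 2 discusses earlier work. Section 3 fixes the setting and illustrates the main idea, Section 4 states the results, and Section 5 concludes. The complete proof of the main theorem is in Appendices A.1 and B.1–B.3.

## 2 Related Works

We review the existing routes to universality and then identify the ideas we borrow.

### 2.1 Universality Through Continuous Dynamics

Li, Lin, and Shen [4] proved the $L^p$-universality of NODEs in dimension $d\ge2$. Ruiz-Balet and Zuazua [5] gave a constructive proof for ReLU, and Cheng et al. [6] treated all non-affine Lipschitz activations. A continuous-time model with momentum is studied in [7]. Using [5] or [6] in place of [4] would still leave the discretization analysis of [1] to be done.

The only earlier proof we know for general OptDNN coefficients is that of [1]. Ours differs from it in three respects. 1) It invokes no universality theorem for deep networks or flows. 2) It handles the skip connections by an exact identity instead of a convergence analysis. 3) Its implicit layers have closed-form solutions, so no small step size is needed.

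### 2.2 Direct Constructions

Lin and Jegelka [8] proved that ReLU ResNets with one neuron per block are universal for scalar targets. Zhou, Zhou, and Yang [9] extended this to vector targets and ReLU-like activations, building on results for narrow feedforward networks. Labeling grid cells by a scalar and then looking up the target is a standard device, used for example in [8], [10].

Shears are also well established. Additive couplings followed by a final scaling form the NICE architecture [11]. In [5], ReLU shears separate points and steer their coordinates. The constructions closest to our Theorem 2 are those of Koehler, Mehta, and Risteski [12] and of Ren and Lim [13]. The former approximates distributions with three alternating affine couplings, using a lattice code and small scale factors inside the couplings. The latter uses ReLU shears to move strips apart and then write a scalar target. Theorem 2 follows the three-coupling pattern of [12], with all scaling postponed to the output.

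Finally, bringing a linear recursion to rest in finitely many steps is classical deadbeat control [14]. What we add is the observation that shears make this control available inside a nonlinear network with general skip connections (Theorem 3), together with the resulting proof.

## 3 Framework of the Analysis

This section introduces the networks and the assumptions, and works through one example.

### 3.1 Preliminaries

We write $K=[0,1]^d$ and use $|\cdot|$ for the maximum norm. An OptDNN with input $z_0=x\in\mathbb R^d$ is given by

$$z_k=\sum_{j=0}^{k-1}\alpha_j^kz_j+\sum_{j=0}^{k}\beta_j^kT_j^k(z_j),\qquad 1\le k\le L, \tag{1}$$

$$h(x)=W^{L+1}z_L+b^{L+1}\in\mathbb R^m. \tag{2}$$

The coefficients $\alpha_j^k,\beta_j^k$ are fixed by the algorithm. The modules are $T_j^k(z)=V_j^k\sigma(W_j^kz+b_j^k)$, with free parameters $V_j^k\in\mathbb R^{d\times q}$, $W_j^k\in\mathbb R^{q\times d}$, and $b_j^k\in\mathbb R^q$. Layer $k$ is implicit if its term with $j=k$ is nonzero. These are Eqs. (15)–(16) of [1], where $q=3$.

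**Definition 1** (Neuron and shear). *A neuron is a map $U(x)=v\sigma(w^Tx+b)$ between Euclidean spaces. A shallow network is a finite sum of neurons. If $v,w\in\mathbb R^d$ and $w^Tv=0$, we call $U$ orthogonal and call $\mathrm{id}+U$ a shear.*

**Definition 2** (Realizable map). *A map $\mathbb R^d\to\mathbb R^d$ is realizable if it equals $z_0\mapsto z_L$ for some depth $L$ and some modules such that Eq. (1) has exactly one solution for every input.*

**Assumption 1.** *The activation $\sigma:\mathbb R\to\mathbb R$ is continuous and is not a polynomial.*

**Assumption 2.** *There is an integer $k_0\ge1$ such that:*

1) *$\sum_{j<k}\alpha_j^k=1$ for all $k\ge1$.*
2) *For each $k\ge k_0$, we have $\alpha_j^k=0$ whenever $j\le k-k_0$, and $\beta_{r(k)}^k\neq0$ for some index $r(k)\in\{0,\dots,k\}$.*

Assumption 2 follows from the first two conditions of [1, Assumption 2]. We omit the third, which constrains the roots of the characteristic polynomials. The activations in [1] are Lipschitz, and a Lipschitz polynomial is affine. Hence every non-affine activation allowed in [1] satisfies Assumption 1.

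### 3.2 An Example: The Heavy Ball Network

Consider the recursion

$$z_k=z_{k-1}+\mu_k(z_{k-1}-z_{k-2})+U_k(z_{k-1}),$$

and suppose it is at rest, with $z_{\ell-2}=z_{\ell-1}=x$. Given an orthogonal neuron $U$, take $U_\ell=U$ and $U_{\ell+1}=-\mu_{\ell+1}U$. Then $z_\ell=x+U(x)$, and orthogonality gives $U(z_\ell)=U(x)$. Therefore

$$z_{\ell+1}=z_\ell+\mu_{\ell+1}U(x)-\mu_{\ell+1}U(x)=z_\ell.$$

The network has applied the shear exactly and is at rest again, whatever the momentum coefficients are.

## 4 The Universality of OptDNN

We first state the main theorem. It follows from two independent facts, one about shears (Subsection 4.2) and one about the recursion (Subsection 4.3).

### 4.1 Main Results

**Theorem 1.** *Let $d\ge2$, $1\le m\le d$, $q\ge1$, and $1\le p<\infty$, and let Assumptions 1 and 2 hold. For every $g\in C(K,\mathbb R^m)$ and $\varepsilon>0$, there is a network of the form (1)–(2), with uniquely solvable layers, such that*

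$$\|g-h\|_{L^p(K,\mathbb R^m)}\le\varepsilon.$$

Taking $q=3$ gives [1, Theorem 1] for every non-affine activation. Appendix B.5 shows that the conclusion fails for affine ones.

### 4.2 The Universal Approximation of Rescaled Shears

The first fact does not involve the algorithm.

**Theorem 2.** *Let $d\ge2$ and $1\le p<\infty$, and let Assumption 1 hold. For every $g\in C(K,\mathbb R^d)$ and $\varepsilon>0$, there are a finite composition $\Phi$ of shears and a number $R>0$ such that $\|g-\Phi/R\|_{L^p(K,\mathbb R^d)}\le\varepsilon$.*

The shears come in three groups. The first records in the first coordinate which grid cell contains the input. The second reads this record and adds $R$ times the target to the other coordinates. These coordinates now identify the cell as well, so the third group can read them and add $R$ times the target to the first coordinate.

### 4.3 From Shears to OptDNNs

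The second fact involves no approximation and holds for any function $\sigma$.

**Theorem 3.** *Under Assumption 2, at least one of the following holds:*

(a) *Every finite composition of shears is realizable.*

(b) *The map $\mathrm{id}+f$ is realizable for every shallow network $f:\mathbb R^d\to\mathbb R^d$.*

Ordinary algorithms evaluate gradients at recent iterates. Then $r(k)\to\infty$, and (a) holds by the cancellation in Subsection 3.2. However, the hypotheses of [1] also allow infinitely many layers to read one fixed iterate. Alternative (b) is included to cover such coefficients.

Either alternative yields Theorem 1: the first through Theorem 2, and the second through the density of shallow networks. Counting the shears also gives a rate.

**Proposition 1.** *In Theorem 1, suppose that $\sigma$ is ReLU, $g$ is Lipschitz, and $k-r(k)\le\tau$ for a fixed integer $\tau$ and all $k\ge k_0$. Then the depth and the number of nonzero parameters can be taken to be $\mathcal O(\varepsilon^{-d})$ as $\varepsilon\to0$.*

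For comparison, [1, Proposition 3] states the rate $\mathcal O(\varepsilon^{-d-m+1})$ for $m<d$. The bound on the delay is used only in Proposition 1.

## 5 Conclusion and Future Work

The universality of OptDNNs follows from an exact cancellation and a three-step construction with shears. It does not depend on the stability of the underlying algorithm. Our construction may use large weights, and it says nothing about training, where the experiments of [1] indicate that stability matters. It would be useful to determine the depth needed under a bound on the weights, and to treat architectures whose modules share parameters.

## Appendix A: Background

### A.1 Shallow Networks

We need one classical fact about neural networks. We include its standard proof [2], [3].

**Lemma 1** ([2]). *Under Assumption 1, shallow networks are uniformly dense in $C(X,\mathbb R^{n'})$ for every compact $X\subset\mathbb R^n$.*

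*Proof.* Working coordinatewise, we may take $n'=1$. Let $E\subset C(X)$ be the closed linear span of the neurons. Let $f=\sigma*\varphi$ with $\varphi\in C_c^\infty(\mathbb R)$. Riemann sums show that $x\mapsto f(w^Tx+b)$ lies in $E$. So do all its partial derivatives in $w$, since their difference quotients converge uniformly on $X$. Setting $w=0$ gives $f^{(j)}(b)\,x^\gamma\in E$ for every monomial $x^\gamma$ of degree $j$.

For each $j$, some choice of $\varphi$ and $b$ has $f^{(j)}(b)\ne0$. Otherwise $\sigma$ would be a locally uniform limit of polynomials of degree less than $j$, and hence a polynomial. Thus $E$ contains all polynomials, and the Weierstrass theorem gives $E=C(X)$. □

## Appendix B: Proofs and Discussions

### B.1 Proof of Theorem 2

*Proof.* Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. For continuous maps $A,C:\mathbb R^{d-1}\to\mathbb R$ and $B:\mathbb R\to\mathbb R^{d-1}$, put

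$$F(x)=\big(C(B(t)),\,B(t)\big),\qquad t=t(x)=s+A(y). \tag{3}$$

**Step 1: Some map of the form (3) is close to $g$.** Fix $\eta>0$ and $M>\max_K|g|$. Let $I_i=[\frac{i-1}{n},\frac{i-\delta}{n}]$ for $1\le i\le n$, and call a product of $d$ such intervals a *cell*. Take $n$ large and $\delta>0$ small, so that $g$ varies by at most $\eta$ on each cell and the cells cover $K$ up to a set of volume at most $\eta^p$.

For each cell $Q$, slightly perturb a value of $g$ on $Q$ to obtain a point $(s_Q,y_Q)$ with

$$|(s_Q,y_Q)|\le M,\qquad |g-(s_Q,y_Q)|\le2\eta\ \text{ on }Q.$$

Since $d\ge2$, we can make the points $y_Q$ pairwise distinct.

List the products of $d-1$ intervals as $P_0,P_1,\dots$, and set $A=2j$ on $P_j$. Then $t$ maps the cell $I_i\times P_j$ onto $I_i+2j$, and these compact intervals are pairwise disjoint. We may therefore set $B=y_Q$ on $t(Q)$ and $C(y_Q)=s_Q$. By the Tietze theorem, applied coordinatewise, $A,B,C$ extend continuously to their whole domains with $|B|,|C|\le M$.

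Now $F=(s_Q,y_Q)$ on each cell $Q$, and $|F|\le M$ everywhere. Hence

$$\|g-F\|_{L^p(K,\mathbb R^d)}\le2\eta+2M\eta. \tag{4}$$

Choose $\eta$ so that the right-hand side equals $\varepsilon/2$.

**Step 2: Every map of the form (3) is a uniform limit on $K$ of rescaled compositions of shears.** By Lemma 1, we may assume that $A,B,C$ are shallow networks. Indeed, replace them one at a time. Each is evaluated on a compact set, and the maps applied after it are uniformly continuous on bounded sets, so $F$ changes arbitrarily little on $K$. Define

$$S_1(s,y)=(s+A(y),\,y),\quad S_2(s,y)=(s,\,y+RB(s)),\quad S_3(s,y)=(s+RC(y/R),\,y).$$

Each $S_i$ is a composition of shears, one per neuron, because the coordinates it reads are disjoint from those it changes. As $R\to\infty$,

$$\frac1R\,(S_3\circ S_2\circ S_1)(x)=\Big(C\big(B(t)+\tfrac yR\big)+\tfrac tR,\ \ B(t)+\tfrac yR\Big)\longrightarrow F(x)$$

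uniformly on $K$. Together with Eq. (4), this proves the theorem. □

### B.2 Proof of Theorem 3

*Proof.* For a scalar or vector sequence $c=(c_k)_{k\ge0}$, write

$$(Dc)_k=c_k-\sum_{j<k}\alpha_j^kc_j,\qquad k\ge1.$$

By condition 1) of Assumption 2, $D$ annihilates constant sequences. Set all modules to zero except for one neuron in $T^k_{r(k)}$ for each $k\ge k_0$. After absorbing $\beta^k_{r(k)}\ne0$ into the output weight, Eq. (1) becomes

$$z_k=x\quad(k<k_0),\qquad (Dz)_k=U_k(z_{r(k)})\quad(k\ge k_0), \tag{5}$$

where the neurons $U_k$ can be chosen freely.

For $k\ge k_0$, let $G^k$ be the response to a unit impulse at layer $k$. That is, $G^k_j=0$ for $j<k$, $G^k_k=1$, and $(DG^k)_j=0$ for $j>k$. Call $k$ *transient* if $G^k$ is eventually zero, and *persistent* otherwise.

**Case 1: Each integer equals $r(k)$ for only finitely many persistent $k$.** We prove (a) using only orthogonal neurons. Their implicit layers are uniquely solvable: if $w^Tv=0$, the equation $z=u+v\sigma(w^Tz+b)$ forces $w^Tz=w^Tu$, and its one solution is $z=u+v\sigma(w^Tu+b)$.

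We claim that for each composition $\Phi$ of shears, there are orthogonal neurons $U_k$, only finitely many of them nonzero, and an integer $N$ such that

$$z_k=\Phi(x)\qquad\text{for all }x\text{ and all }k\ge N.$$

For $\Phi=\mathrm{id}$, take all $U_k=0$. Suppose the claim holds for $\Phi$, and let $U$ be an orthogonal neuron. Choose $\ell\ge k_0$ so large that $U_k=0$ for all $k\ge\ell$, and $r(k)\ge N$ for all persistent $k\ge\ell$.

Let $H_k=0$ for $k<\ell$ and $H_k=1$ for $k\ge\ell$. By Assumption 2, $(DH)_k=0$ unless $\ell\le k<\ell+k_0$. Put

$$c=H-\sum_{\substack{\ell\le k<\ell+k_0\\ k\text{ transient}}}(DH)_k\,G^k.$$

Then $c_k=0$ for $k<\ell$, and $c_k=1$ for all large $k$. Moreover, $Dc$ is supported on the persistent indices in $[\ell,\ell+k_0)$.

Keep the neurons before layer $\ell$, and set $U_k=(Dc)_kU$ for $k\ge\ell$. We check that the new recursion (5) is solved by

$$z_k'=z_k+c_k\,U(\Phi(x)).$$

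Nothing changes for $k<\ell$. For $k\ge\ell$, we have $(Dz)_k=0$, so

$$(Dz')_k=(Dc)_k\,U(\Phi(x))=(Dc)_k\,U(z'_{r(k)}).$$

For the second equality, note that $(Dc)_k\ne0$ implies $r(k)\ge N$. In that case $z'_{r(k)}$ differs from $\Phi(x)$ by a multiple of the output weight of $U$, which does not affect the value of $U$.

Since $c_k=1$ eventually, the claim holds for $(\mathrm{id}+U)\circ\Phi$. Induction proves the claim, and stopping at a sufficiently large depth $L$ gives (a).

**Case 2: Infinitely many persistent $k$ share one value $r(k)=N$.** We prove (b). Let $f$ be a sum of $J$ neurons. Choose $k_0J$ of these persistent indices, all greater than $N$, and let $\ell$ exceed them all.

None of the corresponding sequences $G^k$ vanishes at all of $\ell,\dots,\ell+k_0-1$, since by condition 2) it would then vanish from $\ell$ onward. By the pigeonhole principle, some $L$ in this range has $G^k_L\ne0$ for at least $J$ of the chosen indices.

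Place the neurons of $f$ at $J$ such layers, dividing the one at layer $k$ by $G_L^k$. Set all other $U_k$ to zero. The resulting network is explicit and has $z_N=x$. By linearity,

$$z_L=x+\sum_kG^k_L\,U_k(x)=x+f(x).\qquad\square$$

### B.3 Proof of Theorem 1

*Proof.* Let $\tilde g=(g,0)\in C(K,\mathbb R^d)$, let $\Pi$ be the projection onto the first $m$ coordinates, and set $b^{L+1}=0$.

If Theorem 3(a) holds, apply Theorem 2 to $\tilde g$, realize the resulting map $\Phi$, and take $W^{L+1}=\Pi/R$.

If Theorem 3(b) holds, use Lemma 1 to find a shallow network $f$ that is uniformly within $\varepsilon$ of $\tilde g-\mathrm{id}$ on $K$. Realize $\mathrm{id}+f$ and take $W^{L+1}=\Pi$. □

### B.4 Proof of Proposition 1

*Proof.* Apply Step 1 of Appendix B.1 to $\tilde g$. Since $\tilde g$ is Lipschitz, $n=\mathcal O(1/\varepsilon)$ suffices. Choose the points $y_Q$ with distinct first coordinates, so that $C$ can depend on $y_1$ alone. Order the sets $P_j$ so that we may take

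$$A(y)=2\sum_{a=1}^{d-1}n^{a-1}\chi(y_a),\qquad \chi=i-1\ \text{ on }I_i.$$

Extend the univariate functions $\chi,B,C$ by linear interpolation, keeping them constant beyond their extreme knots. This preserves $|B|,|C|\le M$. Such a function with $J$ knots is exactly a sum of $J+1$ ReLU neurons. Step 2 therefore uses $\mathcal O(n^d)$ shears, whatever the value of $R$.

In Case 1 of Appendix B.2, start from $N=0$ and take $\ell=N+k_0+\tau$ at each step. Every $k\ge\ell$ has $r(k)\ge N$, so the argument works with $c=H$. The new state is constant from layer $\ell$ on, and the new neurons vanish from layer $\ell+k_0$ on. The next step can thus start with $N=\ell$.

Each shear costs $k_0+\tau$ layers, and each layer has at most $2d+1$ nonzero parameters. Both totals are $\mathcal O(n^d)=\mathcal O(\varepsilon^{-d})$. □

### B.5 Discussions of the Assumptions

**Affine activations.** An affine $\sigma$ satisfies [1, Assumption 1] as written. In that case Eq. (1) is an affine system in $x,z_1,\dots,z_L$, so $h$ is affine whenever the solution is unique. Affine maps form a finite-dimensional, hence closed, subspace of $L^p(K,\mathbb R^m)$, and this subspace does not contain $(x_1^2,0,\dots,0)$. These activations must therefore be excluded.

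**The root condition.** The third condition of [1, Assumption 2] asks that the roots of $\lambda^k-\sum_{j<k}\alpha_j^k\lambda^j$, apart from a simple root $1$, lie in a fixed disk of radius less than $1$. It is used in [1, Appendices B.3–B.4] to bound products of companion matrices uniformly. For varying coefficients, the listed conditions do not by themselves give that bound. Consider the linear part defined by $z_k=z_{k-1}$ for $k=1,2$ and

$$z_k=z_{k-1}+(-1)^k(z_{k-1}-z_{k-2})-\tfrac14(z_{k-2}-z_{k-3}),\qquad k\ge3.$$

For $k\ge3$, its polynomials are $\lambda^{k-3}(\lambda-1)\big(\lambda-\tfrac{(-1)^k}{2}\big)^2$, so the root condition holds. However, two steps act on pairs of consecutive differences by

$$\begin{pmatrix}1&-\frac14\\1&0\end{pmatrix}\begin{pmatrix}-1&-\frac14\\1&0\end{pmatrix}=\begin{pmatrix}-\frac54&-\frac14\\-1&-\frac14\end{pmatrix}.$$

This matrix has the eigenvalue $-(3+2\sqrt2)/4<-1$, so the products grow exponentially. Theorem 1 still applies to these coefficients, because the realization in Appendix B.2 is exact and leaves no error to be amplified.
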